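\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm{d}}

\title{Truthful Prediction Competitions Without an Oracle:\\ A Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most prediction competitions give their prize to the entry with the smallest squared error. Srinivasan et al.\ (2025) proved that, in a Bayesian location model, this rule makes truthful reporting an equilibrium if errors are measured against a noiseless ground truth. No organizer has such an oracle. We show that the oracle is unnecessary and determine how much noise the rule tolerates. Suppose that $n$ experts of possibly different skill predict $m$ tasks, that every expert has noise level at least $\sigma$, and that the labels have noise level at most $\tau$. We prove that truthful reporting is a strict Bayes-Nash equilibrium whenever
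\[
\sigma/\tau\ \ge\ \min\Big\{1,\ \sqrt{1-n^{-2/m}}+7/\sqrt m\Big\}.
\]
As $n\to\infty$, this threshold is optimal up to a factor $1+o(1)$, uniformly in $m$. The oracle theorem is the zero-noise case of our results. In particular, with Gaussian errors and any fixed amount of label noise, $O(\log n)$ tasks make the unmodified, deterministic competition exactly truthful.
\end{abstract}

\section{Introduction}

Forecasting tournaments and machine learning leaderboards pose common tasks to a crowd of experts and reward the one whose predictions land closest to the labels. \citet{womac} ask three things of such a competition. It should be \emph{incentive-compatible}, so that experts report what they believe. It should be \emph{efficient}, so that few tasks are needed to find a strong expert. Finally, it should be \emph{deterministic}, since organizers are reluctant to award prizes by lottery.

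The standard mechanism is deterministic, but its incentives are suspect. If the labels are much noisier than the predictions, an expert can gain by moving away from the crowd and hoping that the noise falls on her side. The main theorem of \citet{womac} says that this temptation disappears when experts are scored against the ground truth itself. That theorem motivates their WOMAC mechanism, which replaces the labels by a less noisy estimate of the ground truth. However, it gives no guarantee at any positive noise level, and so it covers neither noisy labels nor estimates.

How much noise can a competition absorb before truthful reporting stops being an equilibrium? We show that the answer is governed by the quantity
\begin{equation}\label{eq:gamma}
\gamma_*=\sqrt{1-n^{-2/m}},
\end{equation}
where $n$ is the number of experts and $m$ is the number of tasks.

We make four contributions. Let $\sigma$ bound the experts' noise from below, and let $\tau$ bound the noise in the reference from above. First, we prove that truthful reporting is a strict equilibrium for all $n$ and $m$ whenever $\tau\le\sigma$ (Theorem~\ref{thm:precise}). The case $\tau=\sigma=0$ contains the oracle theorem. Second, we prove that far noisier references are safe when there are many tasks: it suffices that $\sigma/\tau\ge\gamma_*+7/\sqrt m$ (Theorem~\ref{thm:noisy}). Third, we prove a matching converse: in a large crowd of equally skilled Gaussian experts, truthfulness fails once $\sigma/\tau\le(1-\varepsilon)\gamma_*$ (Theorem~\ref{thm:sharp}). Fourth, we deduce that in the Gaussian model the standard mechanism meets all three criteria with $O(\log n)$ tasks (Corollary~\ref{cor:eff}).

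We begin with earlier work, then set out the model and the mechanism. After that we state the results and explain what they mean for scoring against peers. All proofs are in the appendix.

\section{Background and Related Work}

\paragraph{Standard Mechanism}
\citet{lw} showed that forecasters who want to finish first distort their probabilities, and \citet{aldous} observed that noise can hand the prize to a mediocre forecaster even if everyone is honest. For binary events, \citet{monroe} show that distortions can persist however many events there are. They also give conditions under which two forecasters are \emph{approximately} truthful. \citet{position} show that equilibrium reports on binary events are extreme in sufficiently large crowds. We consider real-valued tasks and obtain \emph{exact} truthfulness for any number of experts.

\paragraph{Alternatives}
The lottery mechanism ELF of \citet{elf} is exactly truthful. \citet{ftrl} show that it needs on the order of $n\log n$ events, and they give an approximately truthful mechanism that needs $O(\log n)$. Both mechanisms are randomized. They require no location model, so their guarantees are not comparable with ours.

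\paragraph{Scoring Against the Ground Truth}
For a single task, \citet{os07} proved that reporting the posterior mean is an equilibrium of a rank-order contest in a symmetric location model without prior information. An informative common prior breaks this equilibrium \citep{os06,os07,crowds}. The result closest to ours is Theorem~1 of \citet{womac}. It treats any number of tasks, assuming strictly radially decreasing posteriors and radially symmetric location likelihoods. In both positive results the reference is the very state around which the signals are drawn. The rivals' scores then have the same distribution wherever the reference falls, which is no longer so with noise. We borrow from the proof of \citet{womac} the plan of matching gains with losses across a hyperplane, but we need different matchings and new estimates to compare the matched points.

\paragraph{Random Codebooks}
The quantity $\gamma_*$ is familiar from rate-distortion theory \citep[Ch.~10]{ct}. To quantize an $\mathcal N(0,\tau^2I_m)$ source with $n$ random codewords in high dimension, one draws them from $\mathcal N(0,\gamma_*^2\tau^2I_m)$. This analogy suggests the threshold. It concerns the distortion of a whole codebook, however, while an equilibrium concerns the chance that one given entry is chosen. Our proofs use no coding theorem.

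\section{Model}

We use the model of \citet{womac}. There are $n\ge2$ experts and $m\ge1$ tasks, with ground truth $\theta\in\reals^m$. Expert $j$ sees a private signal and forms a prediction $x_j\in\reals^m$, the center of her posterior for $\theta$. The designer later obtains a \emph{reference solution} $t\in\reals^m$, such as the vector of realized outcomes.

\paragraph{Notation}
We write $\eta_j=x_j-\theta$ for the error of expert $j$, and $e=t-\theta$ for the error of the reference. The norm is Euclidean, $G$ is a standard Gaussian vector in $\reals^m$, and $\varphi_\sigma$ is the density of $\sigma G$. A function is \emph{radial} if it depends only on the norm of its argument, and we then also treat it as a function of that norm. We write $s_+=\max(s,0)$.

\subsection{Assumptions}

The following assumptions hold throughout. Appendix~\ref{app:assume} comments on them.

\begin{assumption}[Conditional Independence]\label{as:ind}
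Given $\theta$, the experts' signals and the reference are mutually independent.
\end{assumption}

\begin{assumption}[Location Family]\label{as:loc}
The conditional laws of $\eta_1,\dots,\eta_n$ and $e$ given $\theta$ do not depend on $\theta$.
\end{assumption}

\begin{assumption}[Full Support]\label{as:supp}
Given $\theta$, each $\eta_k$ has an everywhere positive density $q_k$.
\end{assumption}

\section{Mechanism}

\subsection{Competition Mechanism}

Each expert submits a report $w_j\in\reals^m$, and the expert who minimizes $\|w_j-t\|^2$ wins. Ties may be broken by any fixed rule. This is the \emph{oracular} competition when $t=\theta$, and the \emph{standard} competition when $t$ is the vector of outcomes.

\subsection{Utility}

An expert maximizes her probability of winning. Suppose that the rivals of expert $j$ are truthful and that she reports $x_j+d$. Given her signal, she wins with probability
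\begin{equation}\label{eq:utility}
U_j(d)=\Pr\Big(\|\eta_j+d-e\|<\min_{k\ne j}\|\eta_k-e\|\Big).
\end{equation}
Here $\eta_j$ follows her posterior. By Assumptions~\ref{as:ind}--\ref{as:supp}, the vectors $\eta_1,\dots,\eta_n,e$ are independent under her beliefs, and ties have probability zero. Truthful reporting is a \emph{Bayes-Nash equilibrium} if $U_j(0)\ge U_j(d)$ for every expert, every signal and every $d\neq0$. The equilibrium is \emph{strict} if all of these inequalities are strict.

\section{Theoretical Results}

\subsection{Relevant Concepts}

We measure noise by comparison with a Gaussian, using the radial monotone likelihood ratio order that \citet{womac} use to study efficiency.

\begin{definition}[Precise Reference]
The reference is \emph{$\tau$-precise} if $e=0$, or if $\tau>0$ and $e$ has a radial density $\psi$ such that $\psi/\varphi_\tau$ is nonincreasing in the radius.
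\end{definition}

\begin{definition}[Dispersed Experts]\label{def:disp}
For $\sigma>0$, the experts are \emph{$\sigma$-dispersed} if the following hold for every $j$:
\begin{enumerate}
\item under her posterior, $\eta_j$ is distributed as $\sigma G+\xi$, where $\xi$ is independent of $G$ and is either zero or has an even density with convex superlevel sets;
\item $q_j$ is radial, and both $q_j$ and $\varphi_\sigma/q_j$ are nonincreasing in the radius.
\end{enumerate}
For $\sigma=0$ we require only the first condition.
\end{definition}

\begin{example}[Gaussian Model]
Take a flat prior, $\eta_j\sim\mathcal N(0,\sigma_j^2I)$ and $e\sim\mathcal N(0,\tau^2I)$. The reference is $\tau$-precise, and the experts are $\sigma$-dispersed with $\sigma=\min_j\sigma_j$.
\end{example}

\begin{example}[Heavy Tails]
Take a flat prior, and let each $\eta_j$ be distributed as $\sigma G+\xi_j$, where $\xi_j$ is independent of $G$ and has any radial nonincreasing density, such as a multivariate $t$ density. Then $q_j$ is radial and nonincreasing. The ratio $q_j(x)/\varphi_\sigma(x)=\E\exp\big((x\cdot\xi_j-\|\xi_j\|^2/2)/\sigma^2\big)$ is convex and radial, hence nondecreasing in the radius. So the experts are $\sigma$-dispersed.
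\end{example}

\subsection{Incentives under a Precise Reference}

Our first result replaces the oracle by any reference that is as good as the best expert.

\begin{theorem}\label{thm:precise}
Let $n\ge2$, $m\ge1$ and $0\le\tau\le\sigma$. If the experts are $\sigma$-dispersed and the reference is $\tau$-precise, then truthful reporting is a strict Bayes-Nash equilibrium. Moreover, against truthful rivals, the truthful report uniquely maximizes the probability of finishing in the top $i$, for every $1\le i<n$.
\end{theorem}

A strictly radially decreasing posterior satisfies Definition~\ref{def:disp} with $\sigma=0$. The case $\tau=\sigma=0$ therefore contains Theorem~1 of \citet{womac}. The last sentence of the theorem extends the guarantee to all prize schedules that are nonincreasing in rank.

\paragraph{Intuition for Theorem~\ref{thm:precise}}
An expert who deviates moves to a place where she meets fewer rivals, but where the reference also lands less often. When $\tau\le\sigma$, the density of the reference falls off at least as fast as that of the rivals, so the move does not pay.

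\subsection{Incentives under a Noisy Reference}

Labels are often much noisier than good predictions. Our second result shows that additional tasks make up for this.

\begin{theorem}\label{thm:noisy}
Let $\sigma,\tau>0$. Suppose that the experts are $\sigma$-dispersed, the reference is $\tau$-precise, and
\[
\frac{\sigma}{\tau}\ \ge\ \sqrt{1-n^{-2/m}}+\frac{7}{\sqrt m}.
\]
Then truthful reporting is a strict Bayes-Nash equilibrium. In particular, this holds whenever $m\ge(\tau/\sigma)^2\big(\sqrt{2\ln n}+7\big)^2$.
\end{theorem}

For example, with $1{,}000$ experts and $100{,}000$ tasks, any $\tau\le29\sigma$ is safe. The theorem places no limit on differences in skill. It applies to an expert who is almost sure to lose, and who might be expected to gamble. It applies equally to one who is almost sure to win, and who might be expected to hedge.

Our third result shows that the threshold cannot be lowered.

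\begin{theorem}\label{thm:sharp}
For every $\varepsilon\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and all $m\ge1$. In the Gaussian model with $\sigma_1=\dots=\sigma_n=\sigma$, truthful reporting is not a Bayes-Nash equilibrium if
\[
\frac{\sigma}{\tau}\ \le\ (1-\varepsilon)\sqrt{1-n^{-2/m}}.
\]
\end{theorem}

The bounds match, because $\min\{1,\gamma_*+7/\sqrt m\}/\gamma_*\to1$ as $n\to\infty$, uniformly in $m$. Indeed, $\gamma_*\to1$ when $m\le\sqrt{\ln n}$. For larger $m$ the term $7/\sqrt m$ is negligible, since the inequality $1-\exp(-x)\ge\min(x,1)/2$ gives
\begin{equation}\label{eq:M}
m\gamma_*^2\ \ge\ \min\{m/2,\ \ln n\}.
\end{equation}
Solving $\gamma_*=\sigma/\tau$ for $m$ gives the number of tasks that truthfulness requires, with the exact leading constant.

\begin{corollary}[Task Complexity of Truthfulness]\label{cor:tasks}
Fix $\tau>\sigma>0$ and $\varepsilon\in(0,1)$, and let
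\[
m_*=\frac{2\ln n}{\ln\big(\tau^2/(\tau^2-\sigma^2)\big)}.
\]
Consider the Gaussian model with $n$ sufficiently large. If $m\ge(1+\varepsilon)m_*$, then truthful reporting is a strict equilibrium for all $\sigma_1,\dots,\sigma_n\ge\sigma$. If $m\le(1-\varepsilon)m_*$, then it is not an equilibrium for $\sigma_1=\dots=\sigma_n=\sigma$.
\end{corollary}

\paragraph{Intuition for Theorems~\ref{thm:noisy} and~\ref{thm:sharp}}
Think of the $n$ reports as a codebook for the label noise. The best spread for such a codebook is $\gamma_*\tau$. If honest errors are smaller than this, the crowd is packed too tightly and it pays to step outward. If they are larger, the crowd is already too spread out, and a deviation only adds error. Among identical experts, we show that small deviations are profitable when the winner is on average farther from the ground truth than a randomly chosen expert. The incentive problem is thus tied to a strong form of the statistical problem noted by \citet{aldous}.

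\subsection{Efficiency}

Truthfulness needs no more tasks, up to a constant factor, than the usual concentration bound for finding a nearly best expert among honest ones.

\begin{corollary}[Efficiency]\label{cor:eff}
In the Gaussian model, let $\sigma=\min_j\sigma_j$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Suppose that
\[
m\ \ge\ 55\,(1+\tau^2/\sigma^2)\,\varepsilon^{-2}\ln(n/\delta).
\]
Then truthful reporting is a strict Bayes-Nash equilibrium of the standard competition. In this equilibrium, the winner $j$ satisfies $\sigma_j^2\le(1+\varepsilon)\sigma^2$ with probability at least $1-\delta$.
\end{corollary}

\section{From Theory to Practice}

A designer with enough real-valued tasks can keep the standard mechanism. With few tasks, Theorem~\ref{thm:precise} supports the proposal of \citet{womac} to score experts against an aggregate of their peers, and it says how accurate the aggregate needs to be.

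Here is a concrete version for Gaussian experts. Split them into two leagues of at least two members each, with one prize per league. Score each league against a weighted average $\sum_k\alpha_kw_k$ of the other league's reports, with weights that are fixed in advance and sum to one. An expert cannot affect her own league's reference. When the other league is truthful, the error of that reference is Gaussian with variance $\sum_k\alpha_k^2\sigma_k^2$ per task, and it is independent of the errors in her league. Suppose that, for each league, this variance is at most the smallest $\sigma_j^2$ in the league being scored. Then Theorem~\ref{thm:precise} makes truthful reporting a strict equilibrium for every $m$. Equal weights suffice once each league has at least $\max_k\sigma_k^2/\min_k\sigma_k^2$ members.

This argument does not cover WOMAC itself, in which an expert's report also moves the references of her rivals. Nor do we claim, for any of these mechanisms, that the truthful equilibrium is the only one.

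\appendix

\section{Assumptions}\label{app:assume}

\begin{enumerate}
\item \textbf{Conditional Independence.} In the Gaussian model, the experts may also share a common error $\mathcal N(0,\nu^2I)$. Absorbing it into $\theta$ replaces $\tau^2$ by $\tau^2+\nu^2$ and changes nothing else.
\item \textbf{Location Family.} For the experts, this is the third condition of the oracle theorem, and it is natural under a flat prior. For the reference, it means that the noise is additive. Our theorems therefore do not apply to scoring against binary outcomes, and they do not conflict with the counterexamples of \citet{monroe}.
\item \textbf{Full Support.} This rules out ties and gives strictness. We do not assume independence across tasks. If one does assume it and $m\ge2$, then Maxwell's theorem says that all radial errors are Gaussian. In that case the Gaussian model already includes every error distribution allowed by the oracle theorem.
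\end{enumerate}

\section{Proofs}

When $\sigma>0$ we rescale so that $\sigma=1$. We use the inequality of \citet{anderson}: if $q$ is an even density with convex superlevel sets and $K$ is a convex set symmetric about $0$, then $\int_{K+sy}q$ is nonincreasing in $s\ge0$ for every $y$.

\subsection{Preliminary Lemmas}

Fix an expert $j$. Let $W(d)$ be the probability \eqref{eq:utility} with $\eta_j$ replaced by $\sigma G$, so that $U_j(d)=\E\,W(d+\xi)$.

\begin{lemma}\label{lem:reduce}
If $W$ is radial and strictly decreasing in the radius, then $U_j(d)<U_j(0)$ for all $d\ne0$.
\end{lemma}

\begin{proof}
This is immediate if $\xi=0$. Otherwise, slicing the density of $\xi$ into superlevel sets writes its law as a mixture of uniform laws on bounded symmetric convex sets. It suffices to treat one such law. By Anderson's inequality, $\|d+\xi\|$ stochastically dominates $\|\xi\|$. Their laws differ, since $\E\|d+\xi\|^2=\|d\|^2+\E\|\xi\|^2$. Hence $\E\,W(d+\xi)<\E\,W(\xi)$.
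\end{proof}

Let $\omega$ be uniform on the unit sphere of $\reals^m$. For $x>0$ define
\[
\Lambda(x)=\E\exp(x\omega_1),\qquad A(x)=\frac{\Lambda'(x)}{\Lambda(x)},\qquad B(x)=\frac{x}{A(x)}.
\]
The function $y\mapsto\Lambda(\|y\|)=\E\exp(y\cdot\omega)$ equals its own Laplacian, so
\begin{equation}\label{eq:ode}
\Lambda''(x)+(m-1)\Lambda'(x)/x=\Lambda(x).
\end{equation}
The function $A$ is a ratio of modified Bessel functions, and the following bounds are classical \citep[see][]{amos}. We include a short proof.

\begin{lemma}\label{lem:bessel}
We have $0<A<1$, and both $A$ and $B$ are nondecreasing. Moreover,
\begin{equation}\label{eq:bessel}
B(x)^2-(m-1)B(x)\ge x^2
\qquad\text{and}\qquad
B(x)\le \frac m2+\sqrt{\frac{m^2}4+x^2}.
\end{equation}
\end{lemma}

\begin{proof}
Under the law tilted by $\exp(x\omega_1)$, the coordinate $\omega_1$ has mean $A(x)$ and variance $A'(x)>0$. Since $A(0)=0$, this proves the claims about $A$. By \eqref{eq:ode}, $A'=1-A^2-(m-1)A/x$. Multiplying $A'\ge0$ by $B^2$ gives the first inequality.

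Write $\Lambda(x)=\sum_{i\ge0}\lambda_ix^{2i}$ with $\lambda_i>0$. By \eqref{eq:ode}, $(2i+2)(2i+m)\lambda_{i+1}=\lambda_i$. So $1/B=\Lambda'/(x\Lambda)$ is the average of $1/(2i+m)$ with weights $\lambda_ix^{2i}$. Increasing $x$ shifts these weights toward larger $i$, so $B$ is nondecreasing. Finally, $0\le xB'=x^2+mB-B^2$ gives the second inequality.
\end{proof}

For $r,a>0$ and $\|y\|=a$, define
\[
F(r,a)=\Pr(\|G-y\|\le r),\qquad h(r,a)=-\frac{\partial_aF(r,a)}{a},\qquad
\kappa(r,a)=1-\frac ra A(ra)=1-\frac{r^2}{B(ra)}.
\]
Polar coordinates about $y$ and the divergence theorem give, respectively,
\begin{equation}\label{eq:F}
\partial_rF=C_m r^{m-1}\exp\!\Big(\!-\frac{r^2+a^2}2\Big)\Lambda(ra),\qquad
-\partial_aF=C_m r^{m-1}\exp\!\Big(\!-\frac{r^2+a^2}2\Big)\Lambda'(ra),
\end{equation}
with the same constant $C_m>0$. In particular $h>0$.

\begin{lemma}\label{lem:F}
The following hold.
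\begin{enumerate}
\item[(a)] $\partial_a\ln F(r,a)$ is nondecreasing in $r$ and is strictly greater than $-a$.
\item[(b)] $\partial_r\ln h(r,a)=B(ra)\,\kappa(r,a)/r$. In particular, $h(\cdot,a)$ is increasing on $(0,a]$.
\item[(c)] $-a^{-1}\partial_a\ln h(r,a)\le\kappa(r,a)+a^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrate the first formula in \eqref{eq:F} over $(0,r)$ and differentiate in $a$. This shows that $a+\partial_a\ln F(r,a)$ is the average of $sA(sa)$ over $s\in(0,r)$ with weight $\partial_sF(s,a)$. Since $sA(sa)$ is positive and increasing in $s$, part (a) follows.

By \eqref{eq:ode}, $x\Lambda''(x)/\Lambda'(x)=B(x)-(m-1)$. The second formula in \eqref{eq:F} then gives
\[
r\,\partial_r\ln h=B(ra)-r^2,\qquad a\,\partial_a\ln h=B(ra)-a^2-m.
\]
The first identity is (b), and $\kappa(r,a)>0$ for $r\le a$ because $A<1$. The second identity gives (c), because $B(ra)-(m-1)\ge r^2a^2/B(ra)$ by \eqref{eq:bessel}.
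\end{proof}

The next lemma limits how fast the rivals fall behind as the reference moves away from the ground truth.

\begin{lemma}\label{lem:couple}
Suppose that the experts are $1$-dispersed, and fix $1\le i<n$. There is a random function $R:[0,\infty)\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] For every $y$, $R(\|y\|)$ has the law of the $i$-th smallest of the distances $\|\eta_k-y\|$, $k\ne j$.
\item[(b)] $R(u)$ is nondecreasing in $u$, and $F(R(u),u)$ is nonincreasing in $u$.
\item[(c)] $R$ is $1$-Lipschitz, and $0\le R'(u)\le A(uR(u))$ for almost every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_k(r,u)=\Pr(\|\eta_k-y\|\le r)$ for $\|y\|=u$. This function is continuous and strictly increasing in $r$. Take independent uniform variables $V_k$ on $(0,1)$ and define $R_k(u)$ by $F_k(R_k(u),u)=V_k$. Let $R(u)$ be the $i$-th smallest of the $R_k(u)$, $k\ne j$. Then (a) holds. Order statistics preserve monotonicity and $F(\cdot,u)$ is increasing, so it suffices to prove (b) for each $R_k$.

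Anderson's inequality shows that $R_k$ is nondecreasing. Now fix $u<u'$ and a unit vector $v$, and set
\[
P(x)=\|x-uv\|^2-R_k(u)^2,\qquad \tilde P(x)=\|x-u'v\|^2-R_k(u')^2.
\]
The balls $K=\{P\le0\}$ and $\tilde K=\{\tilde P\le0\}$ have equal $q_k$-mass, and hence so do $K\setminus\tilde K$ and $\tilde K\setminus K$. The function $u'P-u\tilde P$ equals $(u'-u)\|x\|^2$ plus a constant. It is nonpositive on $K\setminus\tilde K$ and positive on $\tilde K\setminus K$. So every point of the first set is closer to the origin than every point of the second. Since $\varphi_1/q_k$ is nonincreasing, the first set has at least as much Gaussian mass as the second. That is, $F(R_k(u),u)\ge F(R_k(u'),u')$.

For (c), part (b) and the triangle inequality give
\[
F(R(u'),u')\le F(R(u),u)\le F(R(u)+u'-u,\,u'),
\]
so $R$ is $1$-Lipschitz. Differentiating $F(R(u),u)$ and using \eqref{eq:F} gives the bound on $R'$.
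\end{proof}

Suppose that $e$ has a radial density $\psi$, and take $i=1$. Conditioning on $e=y$ gives
\[
W(d)=\int\psi(\|y\|)\ \E\,F\big(R(\|y\|),\|y-d\|\big)\dd y,
\]
which is radial. Since $|\partial_aF|\le\E|G_1|\le1$, we may differentiate under the integral sign. With $H(u,a)=\E\,h(R(u),a)>0$, we obtain the absolutely convergent integral
\begin{equation}\label{eq:grad}
d\cdot\nabla W(d)=\int\psi(\|y\|)\,H\big(\|y\|,\|y-d\|\big)\ (y-d)\cdot d\dd y.
\end{equation}
By Lemma~\ref{lem:reduce}, the truthful report is the unique best response if \eqref{eq:grad} is negative for all $d\ne0$.

\subsection{Proof of Theorem~\ref{thm:precise}}

\begin{proof}
We give the proof for first place. For a place in the top $i$, replace the smallest of the rivals' distances by the $i$-th smallest throughout.

\paragraph{Step 1: The case $e=0$}
Let $R_0=\min_{k\ne j}\|\eta_k\|$. If $\sigma=0$, then $W(d)=\Pr(R_0>\|d\|)$, which is strictly decreasing in $\|d\|$ by full support. If $\sigma=1$, then $W(d)=\E\,F(R_0,\|d\|)$, which is strictly decreasing by \eqref{eq:F}. Lemma~\ref{lem:reduce} applies in both cases.

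From now on $\sigma=1$ and $e$ has a density $\psi$. Since $\tau\le1$, the ratio $\psi/\varphi_1$ is nonincreasing.

\paragraph{Step 2: Compare two positions of the reference}
Let $0<u_-<u_+$ and $0<a\le u_+$, and put $r_\pm=R(u_\pm)$, so that $r_-\le r_+$. Then
\[
\frac{h(r_+,a)}{h(r_-,a)}
\ \le\ \frac{F(r_+,a)}{F(r_-,a)}
\ \le\ \frac{F(r_+,u_+)}{F(r_-,u_+)}
\ \le\ \frac{F(r_-,u_-)}{F(r_-,u_+)}
\ <\ \exp\Big(\frac{u_+^2-u_-^2}2\Big).
\]
The first two inequalities follow from the monotonicity in Lemma~\ref{lem:F}(a), which says both that $h/F$ is nonincreasing in $r$ and that $F(r_+,a)/F(r_-,a)$ is nondecreasing in $a$. The third is Lemma~\ref{lem:couple}(b). The fourth follows by integrating $\partial_a\ln F>-a$. Multiply by $h(r_-,a)$, take expectations, and use the monotonicity of $\psi/\varphi_1$. This gives
\begin{equation}\label{eq:compare}
\psi(u_+)H(u_+,a)\le\psi(u_-)H(u_-,a),
\end{equation}
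with strict inequality whenever $\psi(u_-)>0$.

\paragraph{Step 3: Match points by reflecting through $d$}
For $v\cdot d>0$, match $y=d+v$ with $y=d-v$, and put $u_\pm=\|d\pm v\|$ and $a=\|v\|$. Then $u_-<u_+$ and $a<u_+$, and \eqref{eq:grad} becomes
\[
d\cdot\nabla W(d)=\int_{v\cdot d>0}\big[\psi(u_+)H(u_+,a)-\psi(u_-)H(u_-,a)\big]\ v\cdot d\dd v.
\]
The integrand is nonpositive by \eqref{eq:compare}. It is negative for $v$ near $d$, because $\psi$ is positive near the origin. So the integral is negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisy}}

The number of experts enters only through the next lemma. Its weighted form is what lets us handle experts who are far ahead or far behind. Take $i=1$ in Lemma~\ref{lem:couple}. For fixed $u,a>0$, write $R=R(u)$ and
\[
\E_h[Z]=\E[h(R,a)\,Z]\big/H(u,a).
\]

\begin{lemma}\label{lem:tail}
Let $m\ge2$ and $b=\min(u,a)$. Then $\E_h\min(R/b,1)\ge n^{-1/m}-3/m$.
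\end{lemma}

\begin{proof}
We first show that for $0<r\le b$ and every rival $k$,
\begin{equation}\label{eq:caps}
F_k(r,u)\le (r/u)^{m-1}
\qquad\text{and}\qquad
F_k(r,u)\le(r/b)^{(m-1)/2}F_k(b,u).
\end{equation}
Let $C(\alpha)$ be the normalized measure of a spherical cap of angular radius $\alpha\le\pi/2$. The ratio $C(\alpha)/\sin^{m-1}\alpha$ is proportional to $\int_0^1x^{m-2}(1-x^2\sin^2\alpha)^{-1/2}\dd x$. So it is nondecreasing in $\alpha$, and it is at most $C(\pi/2)=1/2$.

Condition on $\|\eta_k\|=\lambda>0$, so that $\eta_k$ is uniform on a sphere. We may assume that $|\lambda-u|<r$, since otherwise the ball of radius $r$ about $y$ has conditional probability zero. For $r\le u$ the ball meets the sphere in a cap of angular radius $\alpha(r)\in(0,\pi/2)$, where
\[
r^2=\lambda^2+u^2-2\lambda u\cos\alpha.
\]
This identity gives $r\ge u\sin\alpha$, which proves the first bound in \eqref{eq:caps}. Since $r\le u$, it also gives $2u\cos\alpha\ge\lambda$. Therefore
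\[
\frac{\mathrm d\ln\sin\alpha}{\mathrm d\ln r}=\frac{r^2\cos\alpha}{\lambda u\sin^2\alpha}\ \ge\ \frac{u\cos\alpha}{\lambda}\ \ge\ \frac12 .
\]
Hence $C(\alpha(r))/C(\alpha(b))\le(\sin\alpha(r)/\sin\alpha(b))^{m-1}\le(r/b)^{(m-1)/2}$, which proves the second bound.

Let $S(r)=\sum_{k\ne j}F_k(r,u)$. Then $\Pr(R\le r)\le S(r)$. By independence, $\Pr(R\le b)\ge1-\exp(-S(b))\ge S(b)/(1+S(b))$. So for $0<s\le1$,
\[
\Pr(R\le sb\mid R\le b)\le\min\Big\{1,\ \frac{S(sb)}{S(b)}+S(sb)\Big\}\le s^{(m-1)/2}+\min\{1,\ ns^{m-1}\}.
\]
Integrating over $s$, and splitting the last term at $s=n^{-1/m}$, gives
\[
\E[1-R/b\mid R\le b]\le\frac2{m+1}+\frac1m+1-n^{-1/m}.
\]
Finally, $h(\cdot,a)$ is increasing on $(0,b]$ by Lemma~\ref{lem:F}(b), while $1-r/b$ is decreasing. Chebyshev's association inequality yields
\[
\E_h(1-R/b)_+\le\frac{\E[h(R,a)(1-R/b)\mid R\le b]}{\E[h(R,a)\mid R\le b]}\le\E[1-R/b\mid R\le b].
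\]
The lemma follows, since $\min(R/b,1)=1-(1-R/b)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
The last sentence of the theorem follows from the rest, because $\gamma_*^2\le2\ln n/m$. Put $\gamma=1/\tau\ge\gamma_*+7/\sqrt m$. By Theorem~\ref{thm:precise} we may assume that $e$ has a density and that $\gamma<1$. Then $m>49$. Write $\psi(u)=g(u)\exp(-\gamma^2u^2/2)$ with $g$ nonincreasing.

We will cut the integral \eqref{eq:grad} into spheres centered at a point $cd$ between $0$ and $d$, and show that no sphere makes a positive contribution.

\paragraph{Step 1: Choose the center}
Define
\[
\beta=\Big(n^{-1/m}-\frac3m\Big)_+,\qquad c_0=\frac1{1+\beta^2},\qquad L=\frac{\sqrt{6m}}{\gamma},\qquad c=c_0-\frac{L+8}{2m}.
\]
We have $1/2\le c_0\le1$, $L\le0.35m$ and $8\le0.17m$, so $0<c<1$. Since $(7-\sqrt6)^2>20$ and $1-\beta^2\le\gamma_*^2+6/m$,
\[
\big(\gamma-\sqrt{6/m}\big)^2\ge\gamma_*^2+\frac{20}m\ge1-\beta^2+\frac{14}m.
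\]
Expand the square and use $\gamma\sqrt{6/m}=6/L=L\gamma^2/m$ and $\gamma<1$. This gives $\gamma^2-(1-\beta^2)\ge6/L+(L+8)\gamma^2/m$. Therefore
\begin{equation}\label{eq:margin}
c\gamma^2-c_0(1-\beta^2)=c_0\big(\gamma^2-(1-\beta^2)\big)-\frac{(L+8)\gamma^2}{2m}\ \ge\ \frac3L.
\end{equation}

\paragraph{Step 2: Restrict to one sphere}
By rotation, take $d=(D,0,\dots,0)$ with $D>0$. On the sphere $\|y-cd\|=\ell$, let
\[
z=y_1-D,\qquad s=z+(1-c)D\in(-\ell,\ell),\qquad \varrho=\sqrt{\ell^2-s^2}.
\]
The distances $u=\|y\|$ and $a=\|y-d\|$ are functions of $z$:
\begin{gather*}
u^2=\ell^2+2cDs+c^2D^2,\qquad a^2=\ell^2-2(1-c)Ds+(1-c)^2D^2,\\
\frac{\mathrm du}{\mathrm dz}=\frac{cD}u,\qquad \frac{\mathrm da}{\mathrm dz}=-\frac{(1-c)D}a,\qquad a^2-u^2=-2Dz-D^2.
\end{gather*}
Put $b=\min(u,a)$. Since $\varrho$ is the distance from $y$ to the first coordinate axis, $\varrho\le b$. The contribution of the sphere to \eqref{eq:grad} is a positive multiple of
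\begin{equation}\label{eq:sphere}
\int z\,g(u(z))\,p(z)\dd z,\qquad\text{where}\quad p(z)=\varrho^{m-3}\exp(-\gamma^2u^2/2)\,H(u,a).
\end{equation}

\paragraph{Step 3: Differentiate $\ln p$}
By Lemmas~\ref{lem:F}(b) and~\ref{lem:couple}(c), for almost every $u$,
\[
\frac{R'(u)}{u}\,\partial_r\ln h(R,a)\le\frac{B(Ra)}{B(Ru)}\,\kappa(R,a)_+\le\frac ab\,\kappa(R,a)_+.
\]
The last inequality uses the monotonicity of $B$ if $a\le u$, and that of $A$ if $a>u$. By Lemma~\ref{lem:F}(c),
\[
-\frac1a\,\partial_a\ln h(R,a)\le\frac ab\,\kappa(R,a)_++\frac1{b^2}.
\]
On compact subintervals of the range of $z$, the function $h(R(u),a)$ is Lipschitz in $z$ with a nonrandom constant, by \eqref{eq:F} and Lemma~\ref{lem:couple}(c). So $\ln p$ is locally Lipschitz, and by Fubini's theorem we may differentiate inside the expectation for almost every $z$. The factor $\varrho^{m-3}$ has logarithmic derivative $-(m-3)(z+(1-c)D)/\varrho^2$. Using $\varrho\le b$, we get
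\begin{equation}\label{eq:logp}
(\ln p)'(z)\le-\frac{(m-3)z}{\varrho^2}-D\,\Gamma,\qquad
\Gamma=c\gamma^2+\frac{(1-c)(m-4)}{b^2}-\frac ab\,\E_h\kappa(R,a)_+.
\end{equation}

\paragraph{Step 4: Establish that $\Gamma\ge3/L$ whenever $z\ge-L/(2D)$}
In this range $a^2-b^2\le L$, so $a/b-1\le L/(2b^2)$. Since $A$ is nondecreasing,
\begin{equation}\label{eq:ab}
\frac ab\,\kappa(r,a)=\frac ab-\frac rbA(ra)\le\frac{L}{2b^2}+\kappa(r,b).
\end{equation}
The vector $c_0(1-\beta^2,\,2\beta)$ has length one. By the second bound in \eqref{eq:bessel} and the Cauchy--Schwarz inequality,
\begin{align*}
\kappa(r,b)&\le1+\frac{m}{2b^2}-\sqrt{\Big(\frac m{2b^2}\Big)^2+\Big(\frac rb\Big)^2}\\
&\le 1+\frac m{2b^2}-c_0\Big((1-\beta^2)\frac m{2b^2}+2\beta\,\frac rb\Big)
= c_0\Big(1+\beta^2-2\beta\,\frac rb\Big)+\frac{(1-c_0)m}{b^2}.
\end{align*}
Replacing $r/b$ by $\min(r/b,1)$ does not decrease the right side and makes it nonnegative, so the resulting expression bounds $\kappa(r,b)_+$. By Lemma~\ref{lem:tail}, $\E_h\min(R/b,1)\ge\beta$. Hence
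\[
\E_h\kappa(R,b)_+\le c_0(1-\beta^2)+\frac{(1-c_0)m}{b^2}.
\]
Together with \eqref{eq:ab}, this gives
\[
\Gamma\ge c\gamma^2-c_0(1-\beta^2)+\frac{(c_0-c)m-4(1-c)-L/2}{b^2}.
\]
The last numerator equals $4c>0$. So $\Gamma\ge3/L$ by \eqref{eq:margin}.

\paragraph{Step 5: Match $z>0$ with $z<0$}
Step 4 controls only part of the negative axis, so we use a matching that compresses. For $z>0$ define
\[
\zeta(z)=\Big(2\int_0^zx\exp(-3Dx/L)\dd x\Big)^{1/2}.
\]
Then $\zeta$ is increasing, $\zeta\zeta'=z\exp(-3Dz/L)$, $\zeta\le z$, and $\zeta\le\sqrt2L/(3D)<L/(2D)$.

If $x>0$ lies in the range of $z$, then so does $-x$, and $\varrho(-x)\ge\varrho(x)$, because $(1-c)D>0$. Hence $\int_{-\zeta}^zx\,\varrho(x)^{-2}\dd x\ge0$. Integrating \eqref{eq:logp} from $-\zeta(z)$ to $z$ now gives
\[
p(z)\le\exp\big(-3D(z+\zeta)/L\big)\,p(-\zeta)<\exp(-3Dz/L)\,p(-\zeta).
\]
Let $\tilde p(z)=g(u(z))p(z)$. The factor $g(u(z))$ is nonincreasing in $z$. With all integrals restricted to the range of $z$, we conclude that
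\[
\int_{z>0}z\,\tilde p(z)\dd z\ \le\ \int_{z>0}\zeta(z)\zeta'(z)\,\tilde p(-\zeta(z))\dd z\ \le\ \int_{z<0}|z|\,\tilde p(z)\dd z.
\]
These integrals are finite for almost every $\ell$, and the first inequality is then strict unless its left side is zero. So \eqref{eq:sphere} is nonpositive, and it is negative whenever the last integral is positive. That happens for all $\ell$ near $cD$, because $\psi>0$ and $z<0$ near $y=0$. Integrating over $\ell$ shows that \eqref{eq:grad} is negative, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Let $\eta^*$ be the error of the winner when all experts are truthful.

\paragraph{Step 1: Reduce to the accuracy of the winner}
Let $\mathcal W_j$ be the event that $j$ wins under truthful play. A Gaussian change of measure gives
\[
U_j(d)=\E\big[\mathbf 1_{\mathcal W_j}\exp(d\cdot\eta_j-\|d\|^2/2)\big].
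\]
By symmetry among the experts, the Laplacian of $U_j$ at $0$ is
\[
\E\big[\mathbf 1_{\mathcal W_j}(\|\eta_j\|^2-m)\big]=\frac{\E\|\eta^*\|^2-m}n.
\]
If this is positive, then $d=0$ is not even a local maximum. Consider any sequence of instances with $n\to\infty$ and $1/\tau\le(1-\varepsilon)\gamma_*$. It suffices to show that $\E\|\eta^*\|^2>m$ for some member of the sequence. Passing to a subsequence, we may assume that $m$ is constant or that $m\to\infty$. Write $u=\|e\|$ and $r=\|\eta^*-e\|$.

\paragraph{Step 2: Constant $m$}
Choose $K$ large and $\delta>0$ small, so that
\[
\E\big(\min\{\|G\|/(1-\varepsilon),K\}-\delta\big)_+^2>m.
\]
With probability tending to one, every point of the ball of radius $K$ about the origin is within $\delta$ of some $\eta_k$. This event is independent of $e$. On it we have $r\le(u-K)_++\delta$, and so $\|\eta^*\|\ge u-r\ge\min(u,K)-\delta$. Since $\tau\ge1/(1-\varepsilon)$, it follows that $\E\|\eta^*\|^2>m$ for large $n$.

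\paragraph{Step 3: A conditional bound}
Given $e$ and $r$, we have $\eta^*=e-r\omega$, where $\omega$ has density proportional to $\exp(r\,e\cdot\omega)$ on the unit sphere. Put $\mu=u-rA(ru)\le u$. Then $\E[\|\eta^*\|^2\mid e,r]=r^2-u^2+2u\mu$. The inequality $1\ge A^2+(m-1)A/x$ from the proof of Lemma~\ref{lem:bessel}, taken at $x=ru$, gives $r^2\ge(u-\mu)^2+(m-1)(1-\mu/u)$. Therefore
\begin{equation}\label{eq:Q}
\E\big[\|\eta^*\|^2-m\mid e,r\big]=r^2-u^2+2u\mu-m\ \ge\ Q(\mu),\qquad Q(x)=x^2-\frac{(m-1)x}u-1.
\end{equation}
Note that $Q(x)\ge-m^2/(4u^2)-1$ for all $x$.

\paragraph{Step 4: Growing $m$}
Let $M=m\gamma_*^2$, which tends to infinity by \eqref{eq:M}. Fix $\delta\in(0,1)$ such that $\lambda=(1-\varepsilon)/(1-\delta)^3<1$, and put $T=(1-\delta)^2\sqrt M$. Let $\mathcal E$ be the event that $u\ge(1-\delta)\tau\sqrt m$ and that some expert $k$ has $\|\eta_k\|^2\le m$ and $\eta_k\cdot e\ge Tu$.

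We claim that $\Pr(\mathcal E)\to1$. The condition on $u$ holds with probability tending to one by the law of large numbers. For each $k$, the norm $\|\eta_k\|$ lies in $[(1-\delta)\sqrt m,\sqrt m]$ with probability tending to $1/2$. The cosine of the angle between $\eta_k$ and $e$ is independent of this norm, and for large $m$ its density is at least $\frac13\sqrt m\,(1-x^2)^{m/2}$. Since $(1-\gamma_*^2)^{m/2}=1/n$, the cosine lies in $[(1-\delta)\gamma_*,\gamma_*]$ with probability at least $\delta\sqrt M/(3n)$. Given $e$, the $n$ experts are independent. As $M\to\infty$, the claim follows.

On $\mathcal E$ we have $T\le u$ and $m/u\le\lambda T$. Hence $Q(T)\ge(1-\lambda)T^2-1$, which is positive for large $n$, and $Q$ is increasing on $[T,\infty)$. We also have $r^2\le u^2-2uT+m$, so \eqref{eq:Q} gives $Q(\mu)-2u(\mu-T)\le0$. The function $x\mapsto Q(x)-2u(x-T)$ is decreasing on $(-\infty,u]$ and positive at $T$. So $\mu>T$, and $Q(\mu)\ge(1-\lambda)T^2-1$ on $\mathcal E$.

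Off $\mathcal E$ we use the general lower bound on $Q$. We have $\E u^{-4}=1/(\tau^4(m-2)(m-4))$ and $m/\tau^2\le M$. The Cauchy--Schwarz inequality then gives $\E[m^2u^{-2}\mathbf 1_{\mathcal E^c}]=o(M)$. Altogether,
\[
\E\|\eta^*\|^2-m\ \ge\ (1-\lambda)(1-\delta)^4M-o(M),
\]
which is positive for large $n$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
We have $\gamma_*^2=1-(1-\sigma^2/\tau^2)^{m_*/m}$. If $m\ge(1+\varepsilon)m_*$, then $\gamma_*$ is below $\sigma/\tau$ by a fixed positive amount, while $7/\sqrt m\to0$. So Theorem~\ref{thm:noisy} applies. If $m\le(1-\varepsilon)m_*$, then $\gamma_*$ exceeds $\sigma/\tau$ by a fixed factor, and Theorem~\ref{thm:sharp} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Since $\ln(n/\delta)\ge\ln4$, we have $(\sqrt{2\ln n}+7)^2\le55\ln(n/\delta)$. So the equilibrium claim follows from Theorem~\ref{thm:noisy}, or from Theorem~\ref{thm:precise} if $\tau=0$.

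Let $\sigma_1=\sigma=1$, and suppose that $\sigma_k^2>1+\varepsilon$. We have
\[
\|\eta_k-e\|^2-\|\eta_1-e\|^2=(\eta_k-\eta_1)\cdot(\eta_k+\eta_1-2e).
\]
Up to a positive factor, this is a sum of $m$ independent copies of $Z_1Z_2$, where $Z_1,Z_2$ are standard, jointly Gaussian variables with correlation $\lambda\in(0,1)$ and
\[
\lambda^2=\frac{(\sigma_k^2-1)^2}{(\sigma_k^2+1)(\sigma_k^2+1+4\tau^2)}\ \ge\ \frac{\varepsilon^2}{12(1+\tau^2)}.
\]
The moment generating function is $\E\exp(-sZ_1Z_2)=[(1+s(1+\lambda))(1-s(1-\lambda))]^{-1/2}$, which equals $\sqrt{1-\lambda^2}$ at $s=\lambda/(1-\lambda^2)$. By Markov's inequality, expert $k$ beats expert $1$ with probability at most $\exp(-m\lambda^2/2)\le\delta/n$. A union bound over $k$ completes the proof.
\end{proof}

\end{document}
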